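# A Short Proof of Error Bounds for First- and Second-Order Approximations of Eigenvalues and Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the error bounds of Lu and Pong for first- and second-order approximations of an eigenvalue of a real symmetric matrix. As in their work, the eigenvalue may have any multiplicity, and the perturbation is symmetric with spectral norm less than a quarter of the distance from that eigenvalue to the rest of the spectrum. The proof consists of one completed square and one dimension count, and its constants are smaller than theirs. The corresponding bounds along a fixed direction and for singular values follow.

**Key words.** Error bound, multiple eigenvalue, min-max principle, second-order approximation

## 1 Introduction

Algorithms for eigenvalue optimization rely on local models of the $m$th largest eigenvalue $\lambda_m(X)$ of a real symmetric matrix $X$; see the survey [6]. Optimal solutions often have multiple eigenvalues, so the accuracy of these models has to be known without any assumption on multiplicity.

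Hiriart-Urruty and Ye [3] and Torki [12], respectively, established the existence of the directional derivatives

$$\lambda_m'(X;\Delta):=\lim_{t\to0^+}\frac{\lambda_m(X+t\Delta)-\lambda_m(X)}{t},\tag{1}$$

$$\lambda_m''(X;\Delta):=\lim_{t\to0^+}\frac{\lambda_m(X+t\Delta)-\lambda_m(X)-t\lambda_m'(X;\Delta)}{t^2/2},\tag{2}$$

and computed them. Another derivation of (2) is given in [13]. Lu and Pong [8] stated explicit bounds that are uniform in the direction. Let $2r_m$ be the distance from $\lambda_m(X)$ to the rest of the spectrum, and let $Q$ be the pseudoinverse of $\lambda_m(X)I-X$. Their main results [8, Theorems 1 and 2] say that, for symmetric $\Delta$ with $\|\Delta\|<r_m/2$,

$$|\lambda_m(X+\Delta)-\lambda_m(X)-\lambda_m'(X;\Delta)|\le\frac{4}{r_m}\|\Delta\|^2,\tag{3}$$

$$|\lambda_m(X+\Delta)-\lambda_m(X)-\lambda_m'(X;\Delta+\Delta Q\Delta)|\le\frac{12}{r_m^2}\|\Delta\|^3+\frac{16}{r_m^3}\|\Delta\|^4.\tag{4}$$

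Their argument combines contour integrals, a perturbation theorem for invariant subspaces, a density argument and an analysis of four sign patterns. One of its intermediate estimates is incorrect (see Remark 2).

Other approaches use Schur complements. Carlsson [1, Corollary 4.2] obtained (4), with unspecified constant and radius, from a Schur complement and Cartan's lower bound for polynomials. Dusson, Sigal and Stamm [2] derived explicit estimates from a fixed-point equation for the Schur complement. Cubic remainders for simple eigenvalues appear in [4] and [10, Lemma A.22]. The shortest route to (4) by existing methods that we know of adapts the inertia argument of Mathias [9], also used by Li and Li [7]. It requires inverting a block of the perturbed matrix, finding the inertia of that block, and expanding its inverse.

In this paper we prove (3) and (4) under the same hypothesis, with the right-hand sides reduced to $\|\Delta\|^2/r_m$ and $\|\Delta\|^3/r_m^2$. The proof evaluates the quadratic form of $X+\Delta$ on one explicit $m$-dimensional subspace. No matrix depending on $\Delta$ is inverted, and only the spectral theorem is assumed. Remark 1 compares it with the inertia argument.

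The ingredients are classical. The dimension count is that of the Courant–Fischer theorem. Our trial vectors contain the first-order Rayleigh–Schrödinger correction $Q\Delta u$ of an eigenvector $u$, versions of which are used in [1, 4]. Completing the square around this correction is the idea behind the variational principle of Hylleraas [5]. What we add is the observation that, once the eigenvectors of the larger eigenvalues are adjoined, these ingredients alone give the full bound for an eigenvalue of any position and multiplicity.

Section 2 fixes the notation and proves a textbook lemma. Section 3 treats eigenvalues, and Section 4 transfers the bounds to singular values.

## 2 Notations and technical preliminaries

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, and $\|\cdot\|$ for the Euclidean norm and the spectral norm. The eigenvalues of $A\in\mathcal S^n$ are $\lambda_1(A)\ge\cdots\ge\lambda_n(A)$. The *first $k$ eigenvectors* of $A$ are the first $k$ members of an orthonormal eigenbasis listed in this order.

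Fix $X\in\mathcal S^n$ with such an eigenbasis $u_1,\dots,u_n$, and fix $1\le m\le n$. Put

$$i_m:=\#\{i\le m:\lambda_i(X)=\lambda_m(X)\},\qquad j_m:=\#\{i>m:\lambda_i(X)=\lambda_m(X)\},$$

$$r_m:=\frac12\min_{i:\,\lambda_i(X)\ne\lambda_m(X)}|\lambda_i(X)-\lambda_m(X)|,\qquad Q:=\sum_{i:\,\lambda_i(X)\ne\lambda_m(X)}\frac{u_iu_i^T}{\lambda_m(X)-\lambda_i(X)}.$$

The matrix $Q$ is written $\widetilde U_m\tilde\Lambda_m^{-1}\widetilde U_m^T$ in [8]. Let $W:=X-\lambda_m(X)I$, and let $U_m$ be an $n\times(i_m+j_m)$ matrix whose columns form an orthonormal basis of $\ker W$. The range of $Q$ is $(\ker W)^\perp$, and $-WQ$ is the orthogonal projection onto this space. From the definitions,

$$\|Q\|=\frac1{2r_m},\qquad z^TWQ=-z^T\quad\text{for all }z\perp\ker W.\tag{5}$$

For $\Delta\in\mathcal S^n$ we set

$$M:=U_m^T(\Delta+\Delta Q\Delta)U_m.\tag{6}$$

If $X$ is a multiple of $I$, we take $r_m=\infty$ and $1/r_m=0$. Then $Q=0$, $i_m=m$ and $U_m$ is orthogonal, so all approximations in Section 3 are exact. We therefore assume $r_m<\infty$ in the proofs.

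The following lemma consists of one half of the Courant–Fischer theorem and Weyl's inequality.

**Lemma 1.** *Let $A,B\in\mathcal S^n$ and $1\le k\le n$.*

*(i) Every $k$-dimensional subspace of $\Re^n$ contains a unit vector $x$ with $x^TAx\le\lambda_k(A)$.*

*(ii) $|\lambda_k(A+B)-\lambda_k(A)|\le\|B\|$.*

*Proof.* For (i), choose a unit vector in the subspace that is orthogonal to the first $k-1$ eigenvectors of $A$. For (ii), apply (i) to $A+B$ and the span of the first $k$ eigenvectors of $A$. This gives $\lambda_k(A)-\|B\|\le x^T(A+B)x\le\lambda_k(A+B)$. Now exchange the roles of $A$ and $A+B$. ∎

## 3 Error bounds for first- and second-order approximations of eigenvalues

We begin with the second-order bound, since the others follow from it. The notation of Section 2 is used throughout.

### 3.1 Error bound for second-order approximation of eigenvalues

All the work is in the following one-sided estimate.

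**Proposition 1.** *If $\Delta\in\mathcal S^n$ and $\|\Delta\|<r_m/2$, then the matrix $M$ in (6) satisfies*

$$\lambda_m(X+\Delta)-\lambda_m(X)\ \ge\ \lambda_{i_m}(M)-\frac{\|\Delta\|^3}{r_m^2}.$$

*Proof.* Write $\varepsilon=\|\Delta\|$, $\mu=\lambda_m(X+\Delta)-\lambda_m(X)=\lambda_m(W+\Delta)$ and $\nu=\lambda_{i_m}(M)$. Let $\mathcal U\subseteq\ker W$ be the image under $U_m$ of the span of the first $i_m$ eigenvectors of $M$. Let $\mathcal V\subseteq(\ker W)^\perp$ be the span of the first $m-i_m$ eigenvectors of $X$. For $u\in\mathcal U$ and $v\in\mathcal V$,

$$u^T(\Delta+\Delta Q\Delta)u\ge\nu\|u\|^2,\qquad v^TWv\ge2r_m\|v\|^2.\tag{7}$$

To each such pair we associate

$$y=Q\Delta u,\qquad z=y+v,\qquad x=u+z.$$

Both $y$ and $z$ are orthogonal to $\ker W$. Thus $x$ determines $u$, and then $v$, so the vectors $x$ form a subspace of dimension $m$. By Lemma 1(i), we can fix $(u,v)\ne(0,0)$ with $x^T(W+\Delta-\mu I)x\le0$.

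By (5), $z^TWy=-z^T\Delta u$ and $y^TWy=-u^T\Delta Q\Delta u$. Hence

$$v^TWv=(z-y)^TW(z-y)=z^TWz+2z^T\Delta u-u^T\Delta Q\Delta u.$$

Since $Wu=0$ and $z^Tu=0$, it follows that

$$\begin{aligned}x^T(W+\Delta-\mu I)x&=u^T(\Delta-\mu I)u+z^TWz+2z^T\Delta u+z^T(\Delta-\mu I)z\\&=u^T(\Delta+\Delta Q\Delta-\mu I)u+v^TWv+z^T(\Delta-\mu I)z.\end{aligned}\tag{8}$$

Lemma 1(ii) gives $|\mu|\le\varepsilon$, and (5) gives $\|y\|\le\varepsilon\|u\|/(2r_m)$. So the last term satisfies

$$|z^T(\Delta-\mu I)z|\le2\varepsilon\|y+v\|^2\le4\varepsilon\big(\|y\|^2+\|v\|^2\big)\le\frac{\varepsilon^3}{r_m^2}\|u\|^2+4\varepsilon\|v\|^2.$$

Inserting this and (7) into (8), we obtain

$$0\ \ge\ \Big(\nu-\mu-\frac{\varepsilon^3}{r_m^2}\Big)\|u\|^2+(2r_m-4\varepsilon)\|v\|^2.$$

The second coefficient is positive by hypothesis. As $(u,v)\neq(0,0)$, the first cannot also be positive, which is the claim. ∎

The main theorem follows by a change of sign. It implies [8, Theorem 2].

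**Theorem 1.** *If $\Delta\in\mathcal S^n$ and $\|\Delta\|<r_m/2$, then*

$$\big|\lambda_m(X+\Delta)-\lambda_m(X)-\lambda_{i_m}(U_m^T\Delta U_m+U_m^T\Delta Q\Delta U_m)\big|\le\frac{\|\Delta\|^3}{r_m^2}.$$

*Proof.* Proposition 1 is one of the two required inequalities. For the other, apply it to $-X$, $-\Delta$ and the index $n+1-m$. This keeps $r_m$ and $U_m$, and replaces $Q$, $M$ and $i_m$ by $-Q$, $-M$ and $j_m+1$. We have $\lambda_{n+1-m}(-A)=-\lambda_m(A)$ for $A\in\mathcal S^n$. Likewise $\lambda_{j_m+1}(-M)=-\lambda_{i_m}(M)$, because $M$ has order $i_m+j_m$. Therefore

$$-\lambda_m(X+\Delta)+\lambda_m(X)\ge-\lambda_{i_m}(M)-\frac{\|\Delta\|^3}{r_m^2}.\qquad∎$$

**Remark 1.** For comparison, we outline how the method of [7, 9] would prove Theorem 1. Let the columns of $\widetilde U$ be an orthonormal basis of $(\ker W)^\perp$, and put

$$C=\widetilde U^T\Delta U_m,\qquad D=\widetilde U^TW\widetilde U,\qquad K=\widetilde U^T(W+\Delta-\mu I)\widetilde U.$$

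After noting that $|\mu|\le\varepsilon$, one has to

1. prove that $K$ is invertible and bound $\|K^{-1}\|$;
2. prove that $K$ has exactly $m-i_m$ positive eigenvalues;
3. use block elimination and Sylvester's law of inertia to get $\mu=\lambda_{i_m}(U_m^T\Delta U_m-C^TK^{-1}C)$;
4. bound $K^{-1}-D^{-1}$ by the resolvent identity and apply Weyl's inequality again.

This leads to the same constant. In (8), the square is completed with respect to the unperturbed matrix $W$. The matrix $M$ then appears directly, and neither $K$ nor an implicit equation for $\mu$ is needed.

The invertibility of $K$ is not used implicitly either. Let $g$ be the distance from $\lambda_m(X)$ to the next larger eigenvalue, with $g=\infty$ if there is none. In the proof of Proposition 1, use $g$ in place of $2r_m$ in (7), and bound $\|y\|$ by $\|Q\Delta U_m\|\|u\|$. This gives $\mu\ge\nu-4\varepsilon\|Q\Delta U_m\|^2$ whenever $4\varepsilon<g$, a condition under which $K$ may be singular.

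### 3.2 Error bounds for first-order and directional approximations of eigenvalues

Dropping the quadratic term of $M$ gives the first-order bound, which implies [8, Theorem 1].

**Theorem 2.** *If $\Delta\in\mathcal S^n$ and $\|\Delta\|<r_m/2$, then*

$$\big|\lambda_m(X+\Delta)-\lambda_m(X)-\lambda_{i_m}(U_m^T\Delta U_m)\big|\le\frac{\|\Delta\|^2}{r_m}.$$

*Proof.* By Lemma 1(ii) and (5), $|\lambda_{i_m}(M)-\lambda_{i_m}(U_m^T\Delta U_m)|\le\|\Delta\|^2/(2r_m)$. The error in Theorem 1 is also at most $\|\Delta\|^2/(2r_m)$, because $\|\Delta\|<r_m/2$. Add the two bounds. ∎

Replacing $\Delta$ by $t\Delta$ and letting $t\to0^+$ recovers the formula of [3].

**Corollary 1.** *For every $\Delta\in\mathcal S^n$, the limit (1) exists and equals $\lambda_{i_m}(U_m^T\Delta U_m)$.*

In particular, Theorems 2 and 1 bound exactly the left-hand sides of (3) and (4).

Now fix a direction $\Delta\in\mathcal S^n$, and put

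$$A:=U_m^T\Delta U_m,\qquad B:=U_m^T\Delta Q\Delta U_m.$$

Define $\bar i_m$, $\bar r_m$ and $\bar U_m$ from the pair $(A,i_m)$ as $i_m$, $r_m$ and $U_m$ were defined from $(X,m)$. The next result implies [8, Theorem 3], and we deduce it from the two preceding theorems in the same way as is done there.

**Theorem 3.** *If $t>0$, $t\|\Delta\|<r_m/2$ and $t\|\Delta\|^2<r_m\bar r_m$, then*

$$\big|\lambda_m(X+t\Delta)-\lambda_m(X)-t\lambda_{i_m}(A)-t^2\lambda_{\bar i_m}(\bar U_m^TB\bar U_m)\big|\le\frac{t^3\|\Delta\|^3}{r_m^2}+\frac{t^3\|\Delta\|^4}{4r_m^2\bar r_m}.$$

*Proof.* Theorem 1, applied to $t\Delta$, gives

$$|\lambda_m(X+t\Delta)-\lambda_m(X)-t\lambda_{i_m}(A+tB)|\le\frac{t^3\|\Delta\|^3}{r_m^2}.$$

By (5), $\|tB\|\le t\|\Delta\|^2/(2r_m)<\bar r_m/2$. So Theorem 2 applies to the matrix $A$, the index $i_m$ and the perturbation $tB$:

$$|\lambda_{i_m}(A+tB)-\lambda_{i_m}(A)-t\lambda_{\bar i_m}(\bar U_m^TB\bar U_m)|\le\frac{t^2\|\Delta\|^4}{4r_m^2\bar r_m}.$$

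Multiply the second inequality by $t$ and add it to the first. ∎

Dividing by $t^2/2$ and letting $t\to0^+$ recovers the formula of [12].

**Corollary 2.** *For every $\Delta\in\mathcal S^n$, the limit (2) exists and equals $2\lambda_{\bar i_m}(\bar U_m^TB\bar U_m)$.*

**Remark 2.** In the version of [8] cited here, (4) is deduced from [8, Proposition 2]. That proposition asserts that $\|(W+\Delta)\Pi-U_mMU_m^T\|=O(\|\Delta\|^3)$, where $\Pi$ is the spectral projection of $W+\Delta$ for the interval $(-r_m,r_m)$. This fails for $m=1$ and

$$X=\begin{pmatrix}0&0\\0&-2\end{pmatrix},\qquad\Delta=\begin{pmatrix}t&t\\t&0\end{pmatrix},\qquad t\to0^+.$$

The largest eigenvalue of $W+\Delta$ is $\mu=t+O(t^2)$, with eigenvector $(1,s)^T$, where $s=t/(2+\mu)$. The off-diagonal entries of $(W+\Delta)\Pi$ are therefore $\mu s/(1+s^2)=t^2/2+O(t^3)$, whereas $U_mMU_m^T$ is diagonal. The error arises where [8, Lemma 4], which requires the off-diagonal blocks to be transposes of each other, is applied to the nonsymmetric matrix called $T_1$ there. The four theorems of [8] remain true, as the present paper shows.

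## 4 Error bounds for first- and second-order approximations of singular values

We pass to singular values by the standard device, also used in [8]. For $Z,E\in\Re^{p\times q}$, let $k=\min\{p,q\}$ and

$$X:=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad\Delta:=\begin{pmatrix}0&E\\E^T&0\end{pmatrix}.\tag{9}$$

Let $\sigma_1(Z)\ge\cdots\ge\sigma_k(Z)$ be the singular values of $Z$. The Jordan–Wielandt theorem [11, Theorem I.4.2] states that the eigenvalues of $X$ are $\pm\sigma_1(Z),\dots,\pm\sigma_k(Z)$ together with $|p-q|$ zeros. The following result implies [8, Theorem 4].

**Theorem 4.** *Let $1\le m\le k$, let $X$ and $\Delta$ be as in (9), and define $i_m$, $r_m$, $U_m$ and $Q$ from $X$ as in Section 2. If $\|E\|<r_m/2$, then*

$$\big|\sigma_m(Z+E)-\sigma_m(Z)-\lambda_{i_m}(U_m^T\Delta U_m)\big|\le\frac{\|E\|^2}{r_m},$$

$$\big|\sigma_m(Z+E)-\sigma_m(Z)-\lambda_{i_m}(U_m^T\Delta U_m+U_m^T\Delta Q\Delta U_m)\big|\le\frac{\|E\|^3}{r_m^2}.$$

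*Proof.* The Jordan–Wielandt theorem, applied to $Z$, $Z+E$ and $E$, gives $\lambda_m(X)=\sigma_m(Z)$, $\lambda_m(X+\Delta)=\sigma_m(Z+E)$ and $\|\Delta\|=\|E\|$. Substitute these into Theorems 2 and 1. ∎
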